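# Exact Separation Rates for the Multiscale Ball Test: The Cost of Observed Centres

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Ball Conditional Mean Independence (MBCMI) test of Rudkin and Rudkin (2026) centres its balls only at observed predictors. We ask what this restriction costs in power. On a convex support in dimension $d\ge2$, chord lengths divide the predictor space into three zones. For departures of Sobolev smoothness $s$ confined to the *visible zone*, the separation rate is exactly $n^{-s/(2s+d+1)}$ and the criterion is equivalent to martingale difference divergence. If departures may enter the *shadow*, the rate is exactly $(\log n)^{-s}$. In the *core*, limiting power equals size. No convex design gives a polynomial rate over its whole support. In dimensions two and three the test is nevertheless omnibus consistent, with overall rate $(\log n)^{-s}$. The proofs rest on a sharp logarithmic stability estimate for ball integrals at two radii.

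## 1 Introduction

A scalar outcome $Y$ is mean independent of a predictor $X\in\mathbb R^d$ when
$$H_0:\quad \mathbb E[Y\mid X]=\mathbb E[Y]\quad\text{almost surely}.$$
Rudkin and Rudkin (2026) test this restriction by comparing local and global outcome means over balls of 71 radii. The balls are centred at the observations, so no mesh has to be chosen. Their theory gives consistency when a population criterion is positive at one of the radii, and a Pitman limit in each fixed direction. It does not determine which alternatives have a positive criterion or how small that criterion can be. They describe the test as not omnibus.

We ask what is lost by using only observed centres. Consider a departure that oscillates rapidly in direction $\theta$ near a point $x$. A ball of radius $e$ registers it only if its centre lies near $x\pm e\theta$. Two things can go wrong. An oscillation on the opposite side of the ball can cancel the contribution, or both candidate centres can lie outside the support.

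We show that a second radius removes the first problem. The second problem persists. It is often compatible with consistency, but it raises the sample size needed to detect all smooth departures of size $\rho$ from a power of $1/\rho$ to $\exp\{\Theta(\rho^{-1/s})\}$. We also compare the criterion with martingale difference divergence (MDD; Shao and Zhang, 2014), which Rudkin and Rudkin left out of their power study for calibration reasons.

Related statistical work does not contain this effect. Guerre and Lavergne (2002) obtain the minimax rate $n^{-2s/(4s+d)}$ for specification testing with sufficiently smooth alternatives. Balasubramanian, Li and Yuan (2021) show that fixed-kernel tests are suboptimal on classes defined through the kernel's own spectrum. Chatterjee, Niu and Bhattacharya (2026) prove universal consistency for a nearest-neighbour test. Table 1 lists the closest analytic results.

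**Table 1. Relation to the closest results on ball and sphere integrals**

| Work | Result | Difference here |
|---|---|---|
| Zalcman (1972); Berenstein and Gay (1986) | Uniqueness from two radii whose ratio avoids quotients of Bessel zeros | The function and the centres share one support, and no arithmetic condition is needed |
| Quinto (1993); Zhou and Quinto (2000); Volchkov (2003); Agranovsky and Kuchment (2011) | Qualitative support theorems for fixed radii | Quantitative upper and lower bounds that match |
| Webber and Quinto (2026) | Stability for varying radii under the Bolker condition | Cancellation and unobserved directions are both allowed |
| Caro, Dos Santos Ferreira and Ruiz (2014); Andersson and Boman (2014) | Local logarithmic stability for hyperplane integrals | A global estimate for balls, with the optimal exponent |

Several ideas in the proofs are borrowed. Cancellation at antipodal points appears in Quinto (1993). Following a chain of cancelling singularities until it leaves a known support is an idea of Stefanov and Uhlmann (2013). The low-frequency form of our logarithmic estimate is modelled on Laurent and Léautaud (2019). Unobserved singularities are a known source of instability (Koch, Rüland and Salo, 2021).

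Section 2 defines the test and the zones. Section 3 states the results, and Section 4 works through examples. Section 5 discusses interpretation and limitations. The appendix contains the proofs.

## 2 Multiscale Ball Test

### 2.1 Population Criterion

Let $Z$ be $X$ standardised to have mean zero and unit marginal variances. Write $\Omega$ for its support and $f$ for its density. The model is
$$Y=\mu+\delta(Z)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0 .$$
A *departure* is a square-integrable function $\delta$ with $\mathbb E\delta(Z)=0$. Its size is $\|\delta\|=\{\mathbb E\delta(Z)^2\}^{1/2}$.

For an independent copy $Z'$, let $e_1<\dots<e_{71}$ be the quantiles of $|Z-Z'|$ at levels $.05,.06,\dots,.75$. Put $g=\delta f$, extended by zero, and define
$$h_j(z)=\int_{B(z,e_j)}g,\qquad p_j(z)=\int_{B(z,e_j)}f .$$
The population criterion, maximised over radii, is
$$Q(\delta)=\max_j\ \mathbb E\big[h_j(Z)^2/p_j(Z)\big].$$

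### 2.2 Sample Statistic

The sample version uses sample standardisation and empirical distance quantiles. Let $N_{ij}$ and $\bar Y_{ij}$ be the count and outcome mean in the ball of the $j$th radius around observation $i$. The statistic is
$$T_n^{\max}=\max_j\sum_i N_{ij}(\bar Y_{ij}-\bar Y)^2 .$$
Centres with fewer than ten neighbours are dropped, as are radii that retain less than 20% of centres.

The bootstrap recomputes the maximum from $Y_i^*=\bar Y+S_i(Y_i-\bar Y)$, with independent Rademacher signs $S_i$. The test rejects when the ideal bootstrap $p$-value is at most $\alpha\in(0,1)$. Write $\pi_n(\delta)$ for its power.

### 2.3 Radii and Zones

For $x\in\Omega$ and a unit vector $\theta$, define
$$\ell(x,\theta)=\max\{|t|:x+t\theta\in\Omega\},\qquad \ell_-(x)=\inf_\theta\ell(x,\theta),\qquad \ell_+(x)=\max_{z\in\Omega}|x-z| .$$
When $\Omega$ is a convex body, $\ell$ is continuous for $x$ in the interior $\Omega^\circ$. The minimum of $\ell_+$ is the circumradius $R$ of $\Omega$.

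Set $e_\star=e_1$ if $e_2<2e_1$, and $e_\star=e_3$ otherwise. Section 4 shows that $e_\star=e_1$ for every log-concave design. The three zones are
$$\begin{aligned}
\text{visible zone}&=\{x\in\Omega^\circ:\ \ell_-(x)>e_\star\},\\
\text{shadow}&=\{x\in\Omega^\circ:\ \ell_-(x)<e_1,\ \ell_+(x)>e_\star\},\\
\text{core}&=\{x\in\Omega:\ \ell_+(x)<e_1\}.
\end{aligned}$$
Every line through a visible point contains a usable centre. At a shadow point only some lines do, and at a core point none does.

### 2.4 Comparator

With $\hat g(\eta)=\int g(y)e^{-i\eta\cdot y}dy$ and a dimensional constant $c_d$, the squared martingale difference divergence is
$$\mathrm{MDD}^2(\delta)=c_d^{-1}\int|\hat g(\eta)|^2|\eta|^{-d-1}d\eta .$$

## 3 Inference and Theory

### 3.1 Asymptotic Framework

**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are iid from a fixed law, and $d\ge2$. The support $\Omega$ is compact and convex. The density $f$ is bounded above and away from zero on $\Omega$ and is $C^\infty$ on $\Omega^\circ$. The conditional variance of $\varepsilon$ is bounded away from zero, and a conditional absolute moment of order greater than four is bounded.

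Fix $s>0$ and $M>0$. For a compact set $A\subset\Omega$ with nonempty interior, let $\mathcal H(A)$ contain the departures that vanish on $\Omega\setminus A$, satisfy $|\delta|\le M$, and have an extension with $H^s(\mathbb R^d)$ norm at most $M$. Positive constants $c,C$ may depend on the design, $A$, $s$ and $M$.

### 3.2 Bounds on the Criterion

**Theorem 1 (Sharp bounds on the ball criterion).** *Under Assumption 1 the following hold.*

*(a) Every departure satisfies $Q(\delta)\le C\,\mathrm{MDD}^2(\delta)$. On $\mathcal H(\Omega)$, $\mathrm{MDD}^2(\delta)\ge c\|\delta\|^{2+(d+1)/s}$.*

*(b) If $A$ lies in the visible zone, every departure vanishing off $A$ satisfies $Q(\delta)\ge c\,\mathrm{MDD}^2(\delta)$.*

*(c) If $\ell_+>e_\star$ on $A$, every nonzero departure vanishing off $A$ has $Q(\delta)>0$. For nonzero $\delta\in\mathcal H(A)$,*
$$Q(\delta)\ge\exp\big(-C\|\delta\|^{-1/s}\big).$$

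*(d) For every small $\rho>0$ there is $\delta\in\mathcal H(A)$ with $\|\delta\|=\rho$, $\|\delta\|_\infty\le C\rho$ and $\mathrm{MDD}^2(\delta)\le C\rho^{2+(d+1)/s}$. If $\ell_-<e_1$ at an interior point of $A$, this $\delta$ can be chosen so that also*
$$Q(\delta)\le\exp\big(-c\rho^{-1/s}\big).$$

The proof moves an oscillation along a line by reflecting it through admissible centres. With two radii, an oscillation that has a usable centre can always be moved out of $\Omega$, where $g$ vanishes. In the shadow, some directions have no usable centre. The radial directions about a distant centre still have one, and a maximum principle extracts all low frequencies from those directions at exponential cost. Appendices A–D give the argument.

### 3.3 Separation Rates

Call $\rho_n\to0$ the *separation rate on $A$* if
$$\inf\{\pi_n(\delta):\ \delta\in\mathcal H(A),\ \|\delta\|\ge r_n\}$$
tends to one whenever $r_n/\rho_n\to\infty$, and has upper limit at most $\alpha$ whenever $0<r_n/\rho_n\to0$.

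**Theorem 2 (Exact rates of the implemented test).** *Under Assumption 1 the following hold.*

*(i) If $A$ lies in the visible zone, the separation rate on $A$ is $n^{-s/(2s+d+1)}$.*

*(ii) If $\ell_+>e_\star$ on $A$ and the interior of $A$ meets the shadow, the separation rate on $A$ is $(\log n)^{-s}$.*

*(iii) Every bounded departure vanishing off a compact subset of the core has $\pi_n(\delta)\to\alpha$.*

**Corollary 1 (The whole support).** *Under Assumption 1, there are always $\delta_n\in\mathcal H(\Omega)$ with $\|\delta_n\|=c(\log n)^{-s}$ and $\pi_n(\delta_n)\to\alpha$.*

*If $e_\star<R$, the test is consistent against every fixed nonzero bounded departure, and its separation rate on $\Omega$ is $(\log n)^{-s}$. This condition holds whenever $d\le3$ or $R^2\ge2.2d$. If $e_1>R$, the test is not omnibus consistent.*

The next result identifies the observed centres as the cause of the loss.

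**Corollary 2 (External centres).** *Under Assumption 1, let $\Omega^+=\Omega+B(0,r)$ with $r>e_\star$. Uniformly over all departures,*
$$\max_j\int_{\Omega^+}h_j(z)^2dz\asymp\mathrm{MDD}^2(\delta).$$

## 4 Worked Designs

**Log-concave predictors.** Lovász and Simonovits (1993) show that a log-concave random vector $W$ satisfies $\mathbb P(|W|>tr)\le\mathbb P(|W|>r)^{(t+1)/2}$ for $t\ge1$. Taking $W=Z-Z'$ gives
$$\mathbb P(|Z-Z'|\le2e_1)\ge1-.95^{3/2}>.06 .$$
Hence $e_2<2e_1$, and the smallest radius alone determines the zones.

**Uniform law on a cube.** Here $R^2=3d$. The test is omnibus consistent in every dimension $d\ge2$, with overall rate $(\log n)^{-s}$.

**Uniform law on a ball.** Rescale the ball to unit radius. Then $\ell_-(x)=(1-|x|^2)^{1/2}$ and $\ell_+(x)=1+|x|$. Since $\mathbb P(|Z-Z'|\le t)\le t^d$, we have $e_1\ge.05^{1/d}$. The visible zone therefore has probability at most $(1-.05^{2/d})^{d/2}$, which is below 2% at $d=10$. As $d\to\infty$, $e_1\to\sqrt2$, so a core $\{|x|<e_1-1\}$ eventually appears.

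## 5 Discussion

### 5.1 Interpretation

On a fixed design, the ball criterion never exceeds squared MDD by more than a constant factor. The two are equivalent on compact parts of the visible zone. In the shadow, the ball criterion can be exponentially smaller.

The positive results use only two of the 71 radii. The negative results would survive the addition of any finite number of larger radii. Allowing centres outside the support, by contrast, removes the loss in the population criterion.

### 5.2 Limitations

The rates are worst-case statements and are compatible with root-$n$ power in a fixed direction. Their constants are not explicit, and we report no simulations. We do not treat nonconvex or unbounded supports, or serial data.

Theorem 2 does not classify every set $A$. It omits equality cases in the zone definitions, some sets touching $\partial\Omega$, and the band between $e_1$ and $e_3$ when $e_2\ge2e_1$. Corollary 2 concerns a population criterion, and we have not calibrated a test based on it.

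## 6 Conclusion

On convex supports, omnibus consistency of the multiscale ball test is governed by a comparison of its smallest radii with the circumradius. When the comparison is favourable, every bounded alternative is eventually detected. The uniform rate is then exactly logarithmic, because observed centres leave some directions without a ball that can register them.

# Technical Appendix

## Appendix Guide

Appendices A–C are deterministic. They apply to any convex body $\Omega$, any finite increasing list of at least three positive radii, and any real $g\in L^2(\mathbb R^d)$ vanishing off $\Omega$. Appendix D proves Theorem 1. Appendix E proves Theorem 2 and the corollaries.

## A Notation and Escape Paths

Let $\chi_j$ be the indicator of $B(0,e_j)$, so that $h_j=g*\chi_j$. Put
$$\sigma=\frac{d+1}2,\qquad\|g\|_*=\|g\|_{H^{-\sigma}(\mathbb R^d)},\qquad\mathcal D(g)=\max_j\|h_j\|_{L^2(\Omega)} .$$

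We have $\hat\chi_j(\eta)=(2\pi e_j/|\eta|)^{d/2}J_{d/2}(e_j|\eta|)$. Splitting the Bessel function into Hankel functions gives
$$\hat\chi_j(\eta)=b_j^+(|\eta|)e^{-ie_j|\eta|}+b_j^-(|\eta|)e^{ie_j|\eta|}. \tag{A.1}$$
By Hankel's asymptotic expansion, there is a sector $\Sigma=\{r\in\mathbb C:|r|>C,\ |\arg r|<\pi/4\}$ on which each $b_j^\pm$ is holomorphic and $|b_j^\pm(r)|\asymp|r|^{-\sigma}$.

This decay and Sobolev duality give two bounds used throughout:
$$\|h_j\|_{L^2(\mathbb R^d)}\le C\|g\|_*,\qquad\Big|\int gu\Big|\le C_U\|g\|_*\|u\|_{C^d(U)} . \tag{A.2}$$
Here $U$ is any open neighbourhood of a fixed compact set carrying $g$.

For $\xi\ne0$ write $\theta=\xi/|\xi|$. Say that $(x,\xi)$ *escapes* if there are numbers $0=t_0,t_1,\dots,t_N$, with $N\ge0$, such that:

- each increment $t_k-t_{k-1}$ equals $\pm2e_{j_k}$ for some $j_k$;
- each midpoint $m_k=(t_{k-1}+t_k)/2$ satisfies $x+m_k\theta\in\Omega^\circ$;
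- the endpoint satisfies $x+t_N\theta\notin\Omega$.

These conditions are open, so the same path serves all nearby pairs.

**Lemma 1 (Two-radius escape).** *The pair $(x,\xi)$ escapes if $x\notin\Omega$, or if one of the points $x\pm e_\star\theta$ lies in $\Omega^\circ$.*

*Proof.* If $x\notin\Omega$, take $N=0$. Otherwise identify the chord through $x$ with $[0,L]$. By convexity, its intersection with $\Omega^\circ$ is $(0,L)$. Orient it so that the position $u$ of $x$ satisfies $u+e_\star<L$.

Suppose first that $e_2<2e_1$, so that $u+e_1<L$. If $u+2e_1>L$, one step exits. Otherwise $u+e_2<L$, and we may step to $u+2e_2$. If this does not exit, step back by $2e_1$ to
$$u'=u+2(e_2-e_1).$$
The midpoint $u'+e_1$ of the backward step lies in $(0,L)$. Thus $u'$ satisfies the same hypothesis as $u$. Each round advances by a fixed amount, so the procedure exits after finitely many rounds.

Suppose next that $e_2\ge2e_1$, so that $e_3>2e_1$ and $u+e_3<L$. The interval $(L-2e_3,L-e_3)$ is longer than $2e_1$. Zero or more forward steps of length $2e_1$ therefore reach it. One step of length $2e_3$ then exits. ∎

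## B Wave Packets

For large $\lambda$ define
$$\psi_{x,\xi}(y)=e^{i\lambda\xi\cdot(y-x)-\lambda|y-x|^2/2},\qquad W_\lambda g(x,\xi)=\int g\,\psi_{x,\xi} .$$
For real $t$ and a holomorphic function $a$ of polynomial growth on $\Sigma$, put
$$\Psi[a,t](y)=\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_{|\omega-\xi|\le|\xi|/4}a(\lambda|\omega|)\,e^{i\lambda\Phi(\omega)}d\omega,$$
$$\Phi(\omega)=\omega\cdot(y-x)-t|\omega|+\tfrac i2(\omega-\xi)\cdot(\omega-\xi).$$

Estimates in this appendix are uniform for $(x,\xi)$ in compact subsets of $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$. By the Gaussian tail bound, $\psi_{x,\xi}-\Psi[1,0]$ and each of its derivatives are $O(e^{-c\lambda})$ uniformly in $y$. Since $\Psi$ is a superposition of plane waves, (A.1) gives the exact identity
$$\chi_j*\Psi[a,t]=\Psi[ab_j^+,t+e_j]+\Psi[ab_j^-,t-e_j]. \tag{B.1}$$

**Lemma 2 (Localisation).** *Fix $a$, $t$ and $\kappa>0$. For $y$ in a bounded set with $|y-x-t\theta|\ge\kappa$, the function $\Psi[a,t]$ and each of its derivatives are $O(e^{-c\lambda})$.*

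*Proof.* Let $v$ be the unit vector along $y-x-t\theta$. Choose $\kappa'\in(0,|\xi|/4)$, uniformly in the parameters, such that
$$v\cdot(y-x-t\omega/|\omega|)\ge\kappa/2\quad\text{for }|\omega-\xi|\le\kappa' .$$
Put $\beta(\omega)=\beta_0(\kappa'-|\omega-\xi|)_+$ with $\beta_0>0$ small, and extend $|\omega|$ holomorphically as $(\omega\cdot\omega)^{1/2}$. Cauchy's theorem on each line parallel to $v$ lets us deform $\omega$ to $\omega+i\beta(\omega)v$. On the deformed contour, Taylor's formula gives
$$\operatorname{Im}\Phi\ge\tfrac12|\omega-\xi|^2+\tfrac\kappa2\beta-C\beta^2\ge\tfrac12|\omega-\xi|^2+\tfrac\kappa4\beta\ge c .$$
The amplitude and differentiation in $y$ contribute only powers of $\lambda$. ∎

**Lemma 3 (Transport along an escape path).** *A compact set $\Gamma$ of escaping pairs splits into finitely many Borel pieces, on each of which*
$$W_\lambda g(x,\xi)=\sum_{k=1}^N\int_\Omega h_{j_k}\Psi[\tilde a_k,m_k]+O(e^{-c\lambda}\|g\|_*). \tag{B.2}$$
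*The quantities $N,j_k,m_k,\tilde a_k$ depend only on the piece, and $|\tilde a_k(r)|\le C|r|^\sigma$. In particular, on $\Gamma$,*
$$|W_\lambda g|\le C\lambda^\sigma\mathcal D(g)+Ce^{-c\lambda}\|g\|_* . \tag{B.3}$$

*Proof.* By compactness we may work on a compact neighbourhood served by one path. Set $a_0=1$. When $t_k=t_{k-1}\pm2e_{j_k}$, define
$$\tilde a_k=a_{k-1}/b_{j_k}^\mp,\qquad a_k=-\tilde a_kb_{j_k}^\pm .$$
Each $a_k$ is bounded on $\Sigma$, and each $\tilde a_k$ is $O(|r|^\sigma)$. By (B.1),
$$\chi_{j_k}*\Psi[\tilde a_k,m_k]=\Psi[a_{k-1},t_{k-1}]-\Psi[a_k,t_k].$$
Summing over $k$ and integrating against $g$ gives
$$\int g\,\Psi[1,0]=\sum_k\int_{\mathbb R^d}h_{j_k}\Psi[\tilde a_k,m_k]+\int g\,\Psi[a_N,t_N].$$

The endpoint $x+t_N\theta$ stays a positive distance from $\Omega$. Lemma 2 and (A.2) therefore bound the last term by $Ce^{-c\lambda}\|g\|_*$. Each midpoint stays a positive distance from $\Omega^c$, and $h_{j_k}$ has bounded support, so the integrals over $\Omega^c$ obey the same bound. So does the error in replacing $\Psi[1,0]$ by $\psi_{x,\xi}$. This proves (B.2). Since $|\Psi[\tilde a_k,m_k]|\le C\lambda^\sigma$, (B.3) follows. ∎

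## C Stability Estimates

**Proposition 1 (Low frequencies).** *Let $A\subset\Omega$ be compact, with $\ell_+>e_\star$ on $A$. For each $N>0$ there is $C$ such that, for all $g$ vanishing off $A$ and all $\nu\ge1$,*
$$\sup_{|\zeta|\le\nu}|\hat g(\zeta)|\le Ce^{C\nu}\mathcal D(g)+C\nu^{-N}\|g\|_* .$$

*Proof.* Normalise $\|g\|_*=1$. By (A.2), $|\hat g(\zeta)|\le C(1+|\zeta|)^d$. We may therefore assume $\mathcal D(g)\le e^{-C_*\nu}$, where the constant $C_*$ is chosen below.

In Steps 1–3, take an arbitrary point of $\Omega^\circ$ as the origin and fix $e_\star<r_0<r_1<r_2$. For real $\zeta$ with $|\zeta|\le2\nu$, define the entire function
$$J(\tau)=\int g(y)\,e^{-i\zeta\cdot y}\,e^{\tau(|y|^2-r_1^2)}dy .$$

*Step 1: a bound near the imaginary axis.* We find positive constants $\gamma_0,K,c_1$ such that
$$|J(\lambda(\gamma\pm i))|\le C\lambda^{2d}\{1+e^{c_1\lambda}\mathcal D(g)\}\qquad(0\le\gamma\le\gamma_0,\ \lambda\ge K\nu). \tag{C.1}$$

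Let $\tau=\lambda(\gamma\pm i)$ with $0\le\gamma\le1$, and let $\tau'=\tau+\lambda/2$. Insert $1=(\tau'/\pi)^{d/2}\int e^{-\tau'|y-w|^2}dw$ into $J$. We have
$$\tau|y|^2-\tau'|y-w|^2=\tau|w|^2+2\tau w\cdot(y-w)-\tfrac\lambda2|y-w|^2 .$$
The real part equals $\lambda\gamma(1+2\gamma)|w|^2-\frac\lambda2|y-(1+2\gamma)w|^2$. The imaginary part is affine in $y$, with gradient $\pm2\lambda w$. Hence
$$|J(\tau)|\le C\lambda^{d/2}\int e^{\lambda\gamma\{(1+2\gamma)|w|^2-r_1^2\}}\,\big|W_\lambda g\big((1+2\gamma)w,\ \pm2w-\zeta/\lambda\big)\big|\,dw . \tag{C.2}$$

Choose $R_0>r_0+1$ with $\Omega\subset B(0,R_0/4)$. Consider the pairs $(x,\xi)=((1+2\gamma)w,\pm2w)$ with $r_0\le|w|\le R_0$ and $0\le\gamma\le1$. If $x\in\Omega$, then $x-e_\star x/|x|$ lies strictly between the origin and $x$, and hence in $\Omega^\circ$. By Lemma 1 all these pairs escape.

They form a compact set, so they have a compact neighbourhood $\Gamma$ of escaping pairs. Let $c_1$ be the exponent in (B.3) for $\Gamma$. Take $K\ge2$ so large that, for $\lambda\ge K\nu$, (B.3) applies and the shift by $\zeta/\lambda$ keeps the pairs in $\Gamma$. Then choose $\gamma_0>0$ with
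$$\gamma_0\le1/48,\qquad(1+2\gamma_0)r_0^2\le r_1^2,\qquad3\gamma_0R_0^2\le c_1 .$$

For $\gamma\le\gamma_0$, split (C.2) into three regions.

- For $|w|\le r_0$, the exponential weight is at most one, and $|W_\lambda g|\le C\lambda^d$ by (A.2).
- For $r_0\le|w|\le R_0$, the weight is at most $e^{c_1\lambda}$, and (B.3) applies.
- For $|w|\ge R_0$, the weight is at most $e^{\lambda|w|^2/16}$. Taking $U=B(0,R_0/2)^\circ$ in (A.2) gives $|W_\lambda g|\le C(\lambda|w|)^de^{-\lambda|w|^2/8}$.

Adding the three contributions proves (C.1).

*Step 2: the maximum principle.* By (A.2), $|J(\tau)|\le Ce^{C_0(|\tau|+\nu)}$ for all $\tau$. Put $\vartheta=\pi/2-\arctan\gamma_0$ and choose $p>1$ with $p\vartheta<\pi/2$. Set $C_1=(2K+1)C_0$ and $C_2=C_0/\cos(p\vartheta)$. Choose first $\Theta_0\ge2K$ and then $\Theta\ge\Theta_0$ so that
$$\Theta_0(r_2^2-r_1^2)\cos\vartheta\ge C_1+1,\qquad C_2\Theta^{1-p}\Theta_0^p\le1 .$$
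Let $\Lambda=\Theta\nu$, and require $C_*\ge c_1\Theta$. The right side of (C.1) is then at most $C\nu^{2d}$ for $\lambda\le\Lambda$.

Consider $J(\tau)\exp(-C_2\Lambda^{1-p}\tau^p)$ on the sector $|\arg\tau|\le\vartheta$, $|\tau|\le\Lambda$. On the two straight sides its modulus is at most $C\nu^{2d}e^{C_1\nu}$. This follows from the growth bound when $\lambda\le K\nu$, and from (C.1) otherwise. On the arc its modulus is at most $Ce^{C_0\nu}$, by the choice of $C_2$. The maximum principle gives
$$|J(\tau)|\le C\nu^{2d}\exp\big(C_1\nu+C_2\Lambda^{1-p}|\tau|^p\big)$$
throughout the sector.

Put $J_2(\tau)=J(\tau)e^{-\tau(r_2^2-r_1^2)}$. Then
$$|J_2(\tau)|\le C\nu^{2d}\qquad(|\tau|=\Theta_0\nu,\ \operatorname{Re}\tau\ge0). \tag{C.3}$$
For $|\arg\tau|\le\vartheta$, this follows from the choices of $\Theta_0$ and $\Theta$. On the rest of the semicircle $|\operatorname{Im}\tau|\ge K\nu$, so it follows from (C.1).

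*Step 3: radial cutoffs.* Let $\phi\in C_c^\infty(0,\infty)$ and $\tilde\phi(\tau)=\int\phi(v)e^{-\tau v}dv$. This function is entire and decays faster than every power of $|\tau|$ on $\operatorname{Re}\tau\ge0$. Fourier inversion gives
$$\int g(y)\phi(|y|^2-r_2^2)e^{-i\zeta\cdot y}dy=\frac1{2\pi i}\int_{i\mathbb R}\tilde\phi(\tau)J_2(\tau)\,d\tau .$$
Replace the segment $|\tau|\le\Theta_0\nu$ by the right semicircle, where (C.3) applies. On the rest of the imaginary axis, (A.2) gives $|J_2(\tau)|\le C|\tau|^d$. The integral is therefore $O(\nu^{-N})$, uniformly for $|\zeta|\le2\nu$.

*Step 4: covering $A$.* Each point of $A$ is more than $e_\star$ from some point of $\Omega^\circ$. Hence finitely many sets $U_k=\{y:|y-z_k|>r_{2,k}\}$ cover $A$, with $z_k\in\Omega^\circ$ and $r_{2,k}>e_\star$. Take $C_*$ large enough for all of them.

Choose $\varphi_k\in C_c^\infty(U_k)$ summing to one on $A$. Choose cutoffs $\phi_k$, radial about $z_k$ as in Step 3, that equal one on the support of $\varphi_k$. Then
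$$\hat g=(2\pi)^{-d}\sum_k\hat\varphi_k*\widehat{\phi_kg}.$$
Step 3 bounds $\widehat{\phi_kg}$ by $C\nu^{-N}$ on $B(0,2\nu)$, and (A.2) bounds it polynomially everywhere. Since $\hat\varphi_k$ decays rapidly, $|\hat g|\le C\nu^{-N}$ on $B(0,\nu)$. ∎

**Proposition 2 (Visible zone).** *If $A$ is a compact subset of the visible zone, then $\|g\|_*\le C\mathcal D(g)$ for all $g$ vanishing off $A$.*

*Proof.* Let $A'$ be a compact neighbourhood of $A$ in the visible zone, and let $\Xi=\{1/2\le|\xi|\le4\}$. By convexity and Lemma 1, every pair in $A'\times\Xi$ escapes.

Plancherel's theorem in $x$ gives
$$\int|W_\lambda g(x,\xi)|^2dx=\lambda^{-d}\int e^{-|\eta-\lambda\xi|^2/\lambda}|\hat g(\eta)|^2d\eta .$$
For real $u\in L^2$ it likewise gives
$$\int\Big|\int u\,\Psi[a,t]\Big|^2dx=\lambda^{-d}\int_{|\eta-\lambda\xi|\le\lambda|\xi|/4}|a(|\eta|)|^2e^{-|\eta-\lambda\xi|^2/\lambda}|\hat u(\eta)|^2d\eta .$$
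The integral of the Gaussian factor over $\xi\in\Xi$ is at most $C\lambda^{-d/2}$. It is at least $c\lambda^{-d/2}$ when $\lambda\le|\eta|\le2\lambda$.

Now integrate $|W_\lambda g|^2$ over $\mathbb R^d\times\Xi$. The region $x\notin A'$ contributes $O(e^{-c\lambda}\|g\|_*^2)$, by (A.2) on a small neighbourhood of $A$. On $A'\times\Xi$, use (B.2) and the second identity with $u=\mathbf 1_\Omega h_j$. This gives
$$\int_{\lambda\le|\eta|\le2\lambda}|\hat g|^2\le C\lambda^{2\sigma}\sum_j\int_{\lambda/4\le|\eta|\le5\lambda}|\widehat{\mathbf 1_\Omega h_j}|^2+Ce^{-c\lambda}\|g\|_*^2 .$$

Multiply by $\lambda^{-2\sigma}$ and sum over $\lambda=2^k\lambda_1$, $k\ge0$. For a fixed large $\lambda_1$ the exponential terms can be absorbed, leaving
$$\|g\|_*\le C\mathcal D(g)+C\sup_{|\eta|\le\lambda_1}|\hat g(\eta)| .$$
Proposition 1 applies because $\ell_+\ge\ell_->e_\star$ on $A$. Use it with $N=1$ and with $\nu\ge\lambda_1$ large enough to absorb its last term. ∎

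## D Proof of Theorem 1

The functions $f$ and $p_j$ are bounded above and away from zero on $\Omega$. Also $\hat g(0)=0$, so (A.2) gives $|\hat g(\eta)|\le C|\eta|\,\|g\|_*$ for $|\eta|\le1$. Hence
$$Q(\delta)\asymp\mathcal D(g)^2,\qquad\mathrm{MDD}^2(\delta)\asymp\|g\|_*^2 . \tag{D.1}$$
The first claim in (a) follows from (A.2), and (b) follows from Proposition 2. Under the hypothesis of (c), if $Q(\delta)=0$, letting $\nu\to\infty$ in Proposition 1 gives $g=0$.

**Lower bounds in (a) and (c).** A convex body has Lipschitz boundary. It therefore has an extension operator bounded on every Sobolev space of nonnegative integer order (Stein, 1970, Chapter VI), and by interpolation on $H^s$.

Let $\delta\in\mathcal H(\Omega)$ and $\rho=\|\delta\|\in(0,M]$. Its extension $\tilde\delta$ satisfies $\|\tilde\delta\|_{L^2}\le C\rho$ and $\|\tilde\delta\|_{H^s}\le C$. Also $\|g\|_*\le\|g\|_{L^2}\le C\rho$. Split $\rho^2=\int g\tilde\delta$ at frequency $\nu\ge1$ and divide by $\rho$:
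$$\rho\le C\|\hat g\|_{L^2(B(0,\nu))}+C\nu^{-s}. \tag{D.2}$$

The first term on the right is at most $C\nu^\sigma\|g\|_*$. Taking $\nu=C'\rho^{-1/s}$ with $C'$ large gives $\|g\|_*\ge c\rho^{1+\sigma/s}$. This completes (a).

For (c), Proposition 1 with $N=s+d/2$ turns (D.2) into
$$\rho\le Ce^{C\nu}\mathcal D(g)+C\nu^{-s}.$$
The same choice of $\nu$ gives $\mathcal D(g)\ge c\rho\exp(-C\rho^{-1/s})$. Since $\rho\le M$, the prefactor can be absorbed into the exponent.

**Construction for (d).** Choose a unit vector $\theta$ and a ball $B(x_0,3r)$ inside the interior of $A$. Put $B=B(x_0,r)$. Under the additional hypothesis of (d), choose $x_0$ and $\theta$ with $\ell(x_0,\theta)<e_1$, and take $r$ so small that
$$x\pm e_j\theta\notin\Omega\quad\text{for all }x\in B\text{ and all }j. \tag{D.3}$$

Let $G_\lambda$ be the $N(0,\lambda^{-1}I)$ density, and define
$$u_\lambda(y)=(\mathbf 1_B*G_\lambda)(y)\cos(\lambda\theta\cdot y)=\operatorname{Re}\Big(\frac\lambda{2\pi}\Big)^{d/2}\int_Be^{i\lambda\theta\cdot x}\psi_{x,\theta}(y)\,dx .$$
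Then $|u_\lambda|\le1$ and $\|u_\lambda\|_{L^2}^2\to|B|/2$. Moreover,
$$|\hat u_\lambda(\eta)|\le\sum_\pm|\hat{\mathbf 1}_B(\eta\pm\lambda\theta)|\,e^{-|\eta\pm\lambda\theta|^2/(2\lambda)} .$$
It follows that $\|u_\lambda\|_{H^t}\le C_t\lambda^t$ for every real $t$, and that $\int u_\lambda=O(e^{-\lambda/2})$.

Take a nonnegative smooth cutoff $\varphi$ supported in $B(x_0,3r)$ and equal to one on $B(x_0,2r)$. Put $v_\lambda=\varphi\,(u_\lambda-k_\lambda)$, with the constant $k_\lambda$ chosen so that $\int v_\lambda=0$. Gaussian decay makes $k_\lambda$ exponentially small, and $v_\lambda-u_\lambda$ exponentially small in every Sobolev norm. Define
$$\delta=\rho\,\frac{v_\lambda/f}{\|v_\lambda/f\|},\qquad\lambda=(c_0/\rho)^{1/s}.$$

The denominator is of order one, and $1/f$ is smooth near the support of $\varphi$. Thus $\|\delta\|_\infty\le C\rho$ and $\|\delta\|_{H^s}\le Cc_0$. For small $c_0$ and all sufficiently small $\rho$, we have $\delta\in\mathcal H(A)$. Also $\|g\|_*\le C\rho\lambda^{-\sigma}$, which gives the MDD bound.

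Finally, (B.1) gives
$$\chi_j*\psi_{x,\theta}=\Psi[b_j^+,e_j]+\Psi[b_j^-,-e_j]+O(e^{-c\lambda}).$$
Under (D.3), Lemma 2 makes this $O(e^{-c\lambda})$ on $\Omega$, uniformly for $x\in B$. Integrating over $B$ gives $\mathcal D(g)\le Ce^{-c\lambda}$, which completes (d). ∎

## E Power of the Implemented Test

We use two results from the appendix "IID Calibration" of Rudkin and Rudkin (2026).

- **(R1)** The sample standard deviations and the 71 empirical radii are root-$n$ consistent.
- **(R2)** Under the null, $T_n^{\max}/n$ converges to a law with a continuous distribution function. The conditional law of its Rademacher version converges in probability to the same law.

Assumption 1 implies their hypotheses. Convexity and the density bounds give the cone, local-mass and shell conditions. The density of $Z-Z'$ is continuous, and positive on the interior of $\Omega-\Omega$. The distance density is therefore continuous and positive at each $e_j$. Their ball kernels are nonzero because the quantile levels are below one.

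**Lemma 4 (From criterion to power).** *Let $\delta_n$ be departures with $\|\delta_n\|_\infty\le M$. If $nQ(\delta_n)\to\infty$, then $\pi_n(\delta_n)\to1$. If $nQ(\delta_n)\to0$ and $\|\delta_n\|_\infty\to0$, then $\pi_n(\delta_n)\to\alpha$.*

*Proof.* In $Z$ coordinates the sample balls are ellipsoids $E_{ij}$. By (R1), the volume of $E_{ij}\triangle B(Z_i,e_j)$ is $O_p(n^{-1/2})$ uniformly in $i$ and $j$. Ellipsoids form a VC class. Thus, with probability tending to one, the empirical masses $P_n(E_{ij})$ are bounded away from zero and no centre or radius is dropped. We work on this event.

For $v\in\mathbb R^n$ define
$$L_v(E)=n^{-1/2}\sum_kv_k\{\mathbf 1_E(Z_k)-P_n(E)\},\qquad [v]^2=\max_j\frac1n\sum_i\frac{L_v(E_{ij})^2}{P_n(E_{ij})}.$$
Then $[\,\cdot\,]$ is a seminorm that vanishes on constants, and $T_n^{\max}/n=[Y]^2$. Bounding the maximum by a sum and averaging over the signs gives
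$$\mathbb E^*[(S_kv_k)_k]^2\le\frac Cn\sum_kv_k^2 . \tag{E.1}$$

Identify $\delta_n$ with its vector of sample values. The empirical process indexed by $\{\delta_n\mathbf 1_E\}$ has expected supremum at most $C\|\delta_n\|_\infty$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Together with the volume bound and $\mathbb E\delta_n(Z)=0$, this gives
$$L_{\delta_n}(E_{ij})=\sqrt n\,h_j(Z_i)+O_p(\|\delta_n\|_\infty)$$
uniformly in $i$ and $j$.

Let $U_j=\sum_ih_j(Z_i)^2$. Up to an error $O_p(\|\delta_n\|_\infty)$, the quantity $[\delta_n]$ lies between two constant multiples of $\max_jU_j^{1/2}$. Furthermore,
$$\max_j\mathbb EU_j\asymp nQ(\delta_n),\qquad\operatorname{Var}U_j\le M^2\,\mathbb EU_j .$$

In the first case of the lemma, Chebyshev's inequality gives $[\delta_n]\to\infty$ in probability. Since $[\varepsilon]=O_p(1)$ by (R2), also $[Y]\to\infty$. The bootstrap statistic has conditional mean $O_p(n)$ by (E.1), so the $p$-value tends to zero.

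In the second case, Markov's inequality gives $[\delta_n]=o_p(1)$, so $[Y]=[\varepsilon]+o_p(1)$. By (E.1), the bootstrap seminorms computed from $Y$ and from $\varepsilon$ differ by $O(\|\delta_n\|_\infty)$ in conditional $L^2$. By (R2), the observed and bootstrap statistics therefore have the same continuous limit law. The $p$-value is asymptotically uniform. ∎

**Proof of Theorem 2.** Lemma 4 applies to arbitrary sequences, so it controls the infimum over each class.

(i) If $\|\delta_n\|\ge r_n$, Theorem 1(a,b) gives $nQ(\delta_n)\ge cnr_n^{2+(d+1)/s}$. For small $r_n$, Theorem 1(a,d) supplies departures of size $r_n$ that satisfy the reverse inequality up to a constant and have $\|\delta_n\|_\infty\le Cr_n$. Lemma 4 gives the rate.

(ii) If $\|\delta_n\|\ge(2C/\log n)^s$, Theorem 1(c) gives $Q(\delta_n)\ge n^{-1/2}$. If $r_n\le\{c/(2\log n)\}^s$, Theorem 1(d) supplies departures of size $r_n$ with $Q(\delta_n)\le n^{-2}$ and $\|\delta_n\|_\infty\to0$. Apply Lemma 4 again.

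(iii) Let $\delta$ vanish off a compact subset $A_0$ of the core, which we may take to have positive probability. With probability tending to one, every $E_{ij}$ contains $A_0$. On that event, the outcomes of observations in $A_0$ enter the statistic only through their sum.

Permute those outcomes uniformly at random. This changes neither the statistic nor its bootstrap law on the event in question. The permuted sample is iid. Given a predictor value in $A_0$, its outcome has law $\mathcal L(Y\mid Z\in A_0)$, which has mean $\mu$. The permuted sample therefore satisfies the null and Assumption 1. By (R2), the rejection probability tends to $\alpha$. ∎

**Proof of Corollary 1.** The origin is the mean of $Z$ and lies in $\Omega^\circ$. Let $x_0$ be a farthest point of $\Omega$ from the origin, and take $\theta\perp x_0$. For $0<t<1$, the point $tx_0$ is interior and
$$\ell(tx_0,\theta)\le|x_0|\sqrt{1-t^2}.$$
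Thus $\ell_-<e_1$ at some interior point. Theorem 1(d) and Lemma 4 give the first claim.

If $e_\star<R$, then $\ell_+>e_\star$ on $\Omega$. Theorem 1(c) and Lemma 4 give consistency, and Theorem 2(ii) gives the rate. If $e_1>R$, the core has nonempty interior and Theorem 2(iii) applies.

It remains to verify the sufficient conditions. It is enough to show $\mathbb P(|Z-Z'|\le R)>.07$, because then $e_\star\le e_3<R$. If $R^2\ge2.2d$, this follows from Markov's inequality and $\mathbb E|Z-Z'|^2=2d$.

For $d\le3$ we use Turán's theorem in the manner of Katona (1969). Two points of a ball of radius $R$ that are more than $R$ apart subtend an angle above $60^\circ$ at its centre. At most twelve directions in $\mathbb R^3$ are pairwise that far apart (Schütte and van der Waerden, 1953).

Among $k$ independent draws, the graph of pairs more than $R$ apart therefore has no 13-clique. By Turán's theorem it has at most $\frac{11}{12}\cdot\frac{k^2}2$ edges. Taking expectations and letting $k\to\infty$ gives $\mathbb P(|Z-Z'|\le R)\ge1/12>.07$. ∎

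**Proof of Corollary 2.** The set $\Omega$ is a compact subset of the visible zone of the convex body $\Omega^+$. Apply (A.2) and Proposition 2 to $\Omega^+$ with $A=\Omega$, and use the second equivalence in (D.1). ∎
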